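\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Om}{\Omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
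\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[A dimension-free mean-field limit for control and games]{A dimension-free mean-field limit for optimal control and zero-sum games of jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49N80, 60J76, 91A15, 93E20}
\keywords{Mean-field type control, nonlinear Markov chain, zero-sum game, rate of convergence, measurable interaction, thinning, Gaussian width}

\begin{abstract}
We study control problems and zero-sum games for $N$ interacting particles, in which the players observe all trajectories and act on the jump intensities of every particle. The state space is any Polish space, the initial states are independent, and the data may depend on the past trajectories in a merely measurable way. We assume that the costs are bounded, that the controlled intensities have a bounded density with respect to a fixed probability kernel, and that the coefficients are Lipschitz with respect to interactions with bounded measurable kernels. For games we also assume Isaacs' condition. We prove that the closed-loop game of mean-field type has a value and that the $N$-particle value lies within $C/\sqrt N$ of it. The constant depends only on the horizon and on the bounds on the data, and no convexity is needed. The exponent is optimal. The estimate fails if the bound on the density is replaced by a bound on the total intensity, or if the data are only Lipschitz in total variation.
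\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A jump process of mean-field type describes a typical member of a large population whose transition rates depend on the distribution of the population. Choutri, Djehiche and Tembine \cite{CDT} formulated optimal control problems and zero-sum games for such processes on an infinite state space, with intensities that depend on the past of the trajectory. They work with the total variation distance, which ignores the geometry of the state space. Their stated motivation is the design of strategies for large systems of interacting particles, but they do not compare the two problems. That comparison is the subject of this paper.

It is not a consequence of the law of large numbers. A controller who sees all $N$ trajectories can correlate the particles and profit from accidents of the sample. If two particles interact through a bounded measurable kernel $K$, the controller sees the matrix $(K(x^i,x^j))_{i,j}$, which may look like the adjacency matrix of a random graph. The empirical measure need not be close to any deterministic law in total variation, and weak convergence says nothing about such a kernel.

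Existing results avoid this difficulty through finiteness or continuity. For finitely many states, convergence was studied by Gast, Gaujal and Le Boudec \cite{GGL} and by Kolokoltsov \cite{Kol}. The rate $N^{-1/2}$ was obtained by Averboukh \cite{Ave} for zero-sum games and by Cecchin \cite{Cec} for control, with constants that depend on the number of states. For controlled diffusions, Lacker \cite{Lac} proved convergence for continuous data, and rates were found in \cite{CDJS,DDJ}. For Wasserstein-Lipschitz costs in dimension $d\ge3$ the optimal rate is $N^{-1/d}$, by work of Munoz \cite{Mun}. The rate $N^{-1/2}$ is reached in \cite{DDJ} under a spatial smoothness that increases with $d$. A logarithmic estimate for path-dependent problems, under Wasserstein-Lipschitz hypotheses, is given in \cite{Pat}. Without control, total variation estimates for jump systems that need no spatial regularity are classical; see Graham and M\'el\'eard \cite{GM}.

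We show that for controlled jump intensities one needs neither finiteness nor spatial regularity. Each particle follows an arbitrary uncontrolled motion on a Polish space, for instance a non-explosive chain with unbounded intensities or a diffusion. It makes additional jumps, whose intensity is controlled and has a bounded density with respect to a fixed probability kernel. The costs are bounded. The coefficients are Lipschitz with respect to interactions given by bounded measurable kernels, which may involve several particles and their whole past. This covers Lipschitz functions of finitely many functionals of the law that are smooth in total variation. Under Isaacs' condition, Theorem \ref{th-game} shows that the closed-loop game of mean-field type has a value $W$, and that
\[
\Big|W^N(\xi_1,\dots,\xi_N)-W\Big(\frac1N\sum_{i=1}^N\xi_i\Big)\Big|\le\frac{C}{\sqrt N}.
\]
Here $W^N$ is the value of the fully observed $N$-particle game with independent initial states of laws $\xi_i$, which may be Dirac masses. The constant depends only on the horizon and on the bounds on the data. Under the same assumptions, nearly-optimal controls and saddle-points in the sense of \cite{CDT} lose at most $C/\sqrt N$ in the particle system, even against a fully informed opponent. We know of no earlier convergence result at this level of generality, even without a rate. Controlled drifts, common noise and unbounded interaction kernels are not covered.

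The proof starts from the thinning construction. It confines each controlled trajectory to a finite random tree, and the trees are independent whatever the players do. Talagrand's comparison theorem then bounds the noise of the controlled system, and a decoupling argument replaces the interaction by a deterministic class of linear tests. These tests are propagated backward through the Hamiltonian, and their Gaussian width stays bounded. They define a convex potential, which takes the place of the Euclidean distance in the extremal shift method of Krasovskii and Subbotin \cite{KS}.

Several of these ideas have earlier forms. The extremal shift was applied to Markov games in \cite{Ave}, and a pathwise mean-field competitor is also central in \cite{Mun}. Exponential potentials are standard in online learning \cite{CBL}, where adaptively chosen samples with bounded densities have been embedded in larger independent samples \cite{HRS}. The static analogue of our question is the sampling problem for dense constraint satisfaction \cite{AFKK}. Rudelson and Vershynin \cite{RV} treated it by symmetrization and decoupling, and the rate $N^{-1/2}$ was recently reached in \cite{BK,BW}. In that problem one optimizer acts once on a given sample. Here the sample is produced by the interacting dynamics, and two opponents react to it as it unfolds.

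Section 2 collects notation and facts on Gaussian processes. In Section 3 we construct the controlled processes and prove the main estimates. Section 4 treats optimal control and shows that the result is sharp. Section 5 treats the zero-sum game. The appendix deals with smooth functionals of the law.

\section{Preliminaries}

Let $I$ be a Polish space and $\Om:=\mathcal D([0,T],I)$, with its Borel $\sigma$-field and its natural filtration $(\F_t)$, not completed. We write $\la\mu,\psi\ra:=\int\psi\,d\mu$ and, for $\mu,\nu\in\cP(\Om)$,
\[
\|\mu-\nu\|_t:=2\sup_{A\in\F_t}|\mu(A)-\nu(A)|.
\]
For a finite measure $\Pi$, $|\Pi|$ is its mass and $\cS(\Pi)$ is the set of probability measures $Q\le\Pi$. A Borel function of time, paths, laws on $\Om$ and possibly other variables is \emph{nonanticipative} if its value at time $t$ does not change when the paths and laws are stopped at $t$. The path $w\oplus_ty$ equals $w$ on $[0,t)$ and $y\in I$ on $[t,T]$.

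The letter $C$ denotes constants that depend only on $T$ and on the number $L$ introduced in Section 3. In this section they are universal.

\subsection{The free motion}
We fix a nonanticipative kernel $(t,w)\mapsto P_{t,w}\in\cP(\Om)$ and set $E_t\psi(w):=\la P_{t,w},\psi\ra$. We assume that $P_{t,w}$ is carried by the paths that agree with $w$ on $[0,t]$, and that $E_sE_t=E_s$ for $s\le t$. Thus $P_{t,w}$ is the law of the uncontrolled continuation of $w$ after time $t$. For $\xi\in\cP(I)$ we put $P_\xi:=\int P_{0,a}\,\xi(da)$, where $a$ stands for the constant path. The effect of an additional jump on a bounded Borel function $\psi$ is
\[
\nabla_t\psi(w,y):=E_t\psi(w\oplus_ty)-E_t\psi(w).
\]
If $\psi$ is $\F_s$-measurable, then $\nabla_t\psi=0$ for $t>s$. For functions on $\Om^N$, $E_t$ acts on each coordinate, and $\nabla^i_t$ is defined in the same way with the jump in the $i$th path.

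\subsection{Gaussian widths}
A \emph{class} is a nonempty, uniformly bounded set of measurable functions that is separable for the uniform norm. All the sets of functions used below depend continuously on parameters in separable spaces, mostly $L^1$ spaces of densities. They are therefore classes, and suprema over them are measurable.

For a finite measure $\rho$, let $G^\rho$ be the centred Gaussian process with covariance $\la\rho,\psi\psi'\ra$. As in \cite{GZ}, we measure a class $\cG$ uniformly in $\rho$. Its \emph{width} is
\[
\gamma(\cG):=\sup\Big\{\E\max_{\psi\in\cN}G^\rho(\psi):\ |\rho|=1,\ \cN\subset\cG\text{ finite}\Big\}.
\]
The width is monotone, unchanged by taking convex hulls, and subadditive for sums of classes, including uniformly convergent series. Also $\gamma(a\cG)=|a|\gamma(\cG)$. We use four classical facts; see \cite[Chapters 6--8]{Ver}.

\begin{itemize}
\item[(G1)] (Sudakov--Fernique) If $X,Y$ are centred Gaussian vectors with $\E(X_a-X_b)^2\le\E(Y_a-Y_b)^2$ for all $a,b$, then $\E\max X_a\le\E\max Y_a$.
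\item[(G2)] (Sudakov) If $|\rho|=1$ and $\eta>0$, a class $\cG$ of finite width contains a finite $\eta$-net $\cN$ for $L^2(\rho)$ with $\log\#\cN\le C\gamma(\cG)^2\eta^{-2}$.
\item[(G3)] (Talagrand) Let $(X_\psi)$ be a centred process indexed by a finite class $\cN$. If $\E e^{a(X_\psi-X_{\psi'})}\le e^{a^2\la\rho,(\psi-\psi')^2\ra/2}$ for all real $a$ and all $\psi,\psi'$, then $\E\max X_\psi\le C|\rho|^{1/2}\gamma(\cN)$.
\item[(G4)] (Symmetrization) If $X_1,\dots,X_m$ are independent bounded processes with a countable index set, and $G_1,\dots,G_m$ are independent standard Gaussian variables, independent of the $X_i$, then
\[
\E\sup_\psi\sum_i\big(X_i(\psi)-\E X_i(\psi)\big)\le3\,\E\sup_\psi\sum_iG_iX_i(\psi).
\]
\end{itemize}

\begin{lemma}\label{mixture}
Let $K(s,b)$ be measurable with $|K|\le a$, and let $\Pi$ be a finite measure with $|\Pi|\ge1$. The functions
\[
s\mapsto\int\chi(b)K(s,b)\,Q(db),\qquad Q\in\cS(\Pi),\quad|\chi|\le1,
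\]
form a set of width at most $a\sqrt{2\log(2|\Pi|)}$.
\end{lemma}

\begin{proof}
Fix a probability measure $\rho$ and finitely many of these functions. Let $G$ be a standard Gaussian vector in their span in $L^2(\rho)$, and put $Y(b):=\la\rho,GK(\cdot,b)\ra$. Each $Y(b)$ is centred Gaussian with variance at most $a^2$. For each of the chosen functions $\psi$ and each $\theta>0$, Jensen's inequality gives
\[
\la\rho,G\psi\ra\le\int|Y|\,dQ\le\frac1\theta\log\int e^{\theta|Y|}\,d\Pi.
\]
The right side does not depend on $\psi$, and its expectation is at most $\theta^{-1}\log(2|\Pi|)+\theta a^2/2$. Optimize in $\theta$.
\end{proof}

\begin{lemma}\label{image}
Let $\cG=\{\Phi_a\}$ and $\cG_j=\{\psi_{j,a}\}$, $j\ge1$, be classes with a common index $a$, possibly on different spaces. Assume that there are probability kernels $q_j$ such that, for all $s,a,a'$,
\[
|\Phi_a(s)-\Phi_{a'}(s)|\le\sum_j\la q_j(s,\cdot),|\psi_{j,a}-\psi_{j,a'}|\ra.
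\]
Then $\gamma(\cG)\le2\sum_jj\,\gamma(\cG_j)$.
\end{lemma}

\begin{proof}
We may assume that the last sum is finite. By the Cauchy--Schwarz inequality,
\[
\la\rho,(\Phi_a-\Phi_{a'})^2\ra\le\sum_j4j^2\la\rho q_j,(\psi_{j,a}-\psi_{j,a'})^2\ra.
\]
Fix an index $a_0$ and use (G1) to compare $G^\rho(\Phi_a)$ with $\sum_j2j\,G_j(\psi_{j,a}-\psi_{j,a_0})$, where the $G_j$ are independent copies of $G^{\rho q_j}$.
\end{proof}

\section{Controlled jump processes and their particle systems}

Let $U$ and $V$ be compact metric spaces, let $g(t,w,dy)$ be a nonanticipative probability kernel on $I$, and let $L\ge1$. Consider a particle with past $w$, in a population of law $\mu\in\cP(\Om)$, subject to the actions $u\in U$ and $v\in V$. In addition to its free motion, it jumps with intensity
\[
\lambda(t,w,y,\mu,u,v)\,g(t,w,dy).
\]
Its running cost is $f(t,w,\mu,u,v)$ and its terminal cost is $h(w,\mu)$. For a bounded Borel function $p$ on $I$, set
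\[
F(t,w,\mu,p,u,v):=f(t,w,\mu,u,v)+\int p(y)\lambda(t,w,y,\mu,u,v)\,g(t,w,dy).
\]
We make the following assumptions.

\begin{itemize}
\item[(A1)] The functions $\lambda$ and $f$ are nonanticipative and continuous in $(u,v)$, and $h$ is Borel. Moreover $0\le\lambda\le L$, $|f|\le L$ and $|h|\le L$.
\item[(A2)] There are nonanticipative functions $K_r(t,z,w_0,\dots,w_r)$, $r\ge1$, with $|K_r|\le a_r$ and $\sum_rr^4a_r\le L$, such that the quantity
\begin{equation}\label{D}
D_t(w;\mu,\nu):=\sum_{r\ge1}\int_0^1\big|\la\mu^{\otimes r}-\nu^{\otimes r},K_r(t,z,w,\cdot)\ra\big|\,dz
\end{equation}
satisfies, for all values of the variables,
\begin{align*}
\int|\lambda(t,w,y,\mu,u,v)-\lambda(t,w,y,\nu,u,v)|\,g(t,w,dy)&\le D_t(w;\mu,\nu),\\
|f(t,w,\mu,u,v)-f(t,w,\nu,u,v)|&\le D_t(w;\mu,\nu),\\
|h(w,\mu)-h(w,\nu)|&\le D_T(w;\mu,\nu).
\end{align*}
\item[(A3)] (Isaacs' condition) For all $t,w,\mu,p$,
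\[
H(t,w,\mu,p):=\min_u\max_vF(t,w,\mu,p,u,v)=\max_v\min_uF(t,w,\mu,p,u,v).
\]
\end{itemize}

It follows from (A2) that
\begin{equation}\label{D-TV}
D_t(w;\mu,\nu)\le L\|\mu-\nu\|_t,
\end{equation}
and that $F$ and $H$ change by at most $(1+\|p\|_\infty)D_t(w;\mu,\nu)$ when $\mu$ is replaced by $\nu$.

\begin{remark}\label{rem-scope}
\begin{enumerate}
\item Condition (A2) holds, for some $L$, if the coefficients depend on $\mu$ in a uniformly Lipschitz way through finitely many integrals $\int K(t,w,y,w')\mu(dw')$ with $K$ bounded and nonanticipative. The variable $z$ encodes the target $y$ and the index of the kernel.
\item On a finite state space, (A2) holds for all coefficients that are Lipschitz in the marginal law, with $L$ depending on the number of states.
\item Condition (A3) holds if $V$ is a single point. It also holds if $\lambda$ and $f$ are averaged over mixed actions in $\cP(U)\times\cP(V)$, an operation that preserves (A1) and (A2).
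\item The Lipschitz condition (B4) of \cite{CDT} on $I=\{0,1,\dots\}$ bounds the oscillation of $\lambda_{ij}$ in the law and the action by a multiple of $|j-i|^{-2}$. Those intensities therefore have the form used here. The free motion has the possibly unbounded intensities $\inf_{\mu,u}\lambda_{ij}$, and $g_{ij}$ is proportional to $|j-i|^{-2}$. What we strengthen is the Lipschitz dependence on the law, from total variation to \eqref{D}. Example \ref{ex-TV} shows that some strengthening is needed.
\end{enumerate}
\end{remark}

The terms with $r\ge2$ in \eqref{D} allow general smooth dependence on the law. Say that $m:\cP(\Om)\to\mathbb R$ has \emph{ten linear derivatives bounded by $a$} if there are Borel functions $m^{(k)}(\mu,w_1,\dots,w_k)$, $0\le k\le10$, bounded by $a$, with $m^{(0)}=m$ and, for $k\le9$,
\begin{equation}\label{linear}
m^{(k)}(\mu',\bw)-m^{(k)}(\mu,\bw)=\int_0^1\la\mu'-\mu,m^{(k+1)}(\mu+s(\mu'-\mu),\bw,\cdot)\ra\,ds.
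\end{equation}
No continuity in the path variables is required.

\begin{proposition}\label{smooth}
If $m$ has ten linear derivatives bounded by $a$, then $m(\mu)=\sum_r\la\mu^{\otimes r},K_r\ra$ with $\sum_rr^4\|K_r\|_\infty\le Ca$. If $m$ is a nonanticipative function of further variables, so are the $K_r$.
\end{proposition}

The proof is in the appendix. Thus the integrals in Remark \ref{rem-scope}(1) may be replaced by such functionals.

\subsection{Construction by thinning}
Fix $N\ge1$ and $\xi_1,\dots,\xi_N\in\cP(I)$, and put $\xi:=N^{-1}\sum_i\xi_i$. Let $\U_N$ be the set of nonanticipative maps $\bu=(u^1,\dots,u^N):[0,T]\times\Om^N\to U^N$, and define $\V_N$ likewise. Choose Borel maps $Y(t,w,\cdot)$, $R(t,w,\cdot)$ and $R_i$ that send the uniform law on $[0,1]$ to $g(t,w,\cdot)$, $P_{t,w}$ and $P_{\xi_i}$. We take $Y$ and $R$ nonanticipative, and $R(t,w,\cdot)$ equal to $w$ on $[0,t]$.

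Particle $i$ has a Poisson clock of rate $2L$, which rings $n_i$ times in $(0,T)$. To time $\tau=0$ and to each ring $\tau$ we attach four uniform variables $z_\tau,\theta_\tau,\zeta_\tau^+,\zeta_\tau^-$ and two fair signs $\ep_\tau,\ep'_\tau$. All these objects are independent, also across particles. The clock and the uniform variables form the \emph{environment} of the particle.

Given $(\bu,\bv)\in\U_N\times\V_N$, each particle holds at each moment a \emph{plan}, which is an element of $\Om$. The first plan of particle $i$ is $R_i(\zeta_0^{\ep'_0})$. Suppose that its clock rings at $\tau$ while its plan is $w$. Put
\[
y:=Y(\tau,w,z_\tau),\qquad\iota_\tau:=\one\{L\theta_\tau<\lambda(\tau,w,y,\mu,u^i,v^i)\},
\]
where $\mu$ is the empirical measure of the current plans and the controls are evaluated at $\tau$ and at these plans. If $\ep_\tau=-1$, the ring is \emph{idle} and nothing happens. If $\ep_\tau=1$, the ring is \emph{active}. We then put $\widetilde w:=w\oplus_\tau y$ if $\iota_\tau=1$ and $\widetilde w:=w$ otherwise, and the new plan is $R(\tau,\widetilde w,\zeta_\tau^{\ep'_\tau})$.

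The trajectory $x^i$ is the last plan. We set $\bx:=(x^1,\dots,x^N)$, $\mu^N:=N^{-1}\sum_i\delta_{x^i}$ and
\[
J^N(\bu,\bv):=\frac1N\sum_i\E\Big[\int_0^Tf(t,x^i,\mu^N,u^i(t,\bx),v^i(t,\bx))\,dt+h(x^i,\mu^N)\Big].
\]
If $t$ is not a ring, the current plans agree with $\bx$ on $[0,t]$. The idle rings and the unused variables $\zeta_\tau^{-\ep'_\tau}$ do not affect $\bx$. They will serve for symmetrization.

Write $\lambda^i(t,y):=\lambda(t,x^i,y,\mu^N,u^i(t,\bx),v^i(t,\bx))$. For bounded Borel $\psi$ on $\Om^N$ we have Dynkin's formula
\begin{equation}\label{dynkin}
\E\psi(\bx)=\la\otimes_iP_{\xi_i},\psi\ra+\sum_i\E\int_0^T\!\!\int\nabla^i_t\psi(\bx,y)\lambda^i(t,y)\,g(t,x^i,dy)\,dt.
\end{equation}
Indeed, condition on the clocks and on the variables $z,\theta,\ep$. By induction over the rings, given the history of the trajectories up to time $t$, the current plans $w^i$ are independent with laws $P_{t,w^i}$. Hence the increments of $E_t\psi(\text{plans})$ between rings have mean zero. At an active ring of particle $i$ the increment is $\iota_\tau\nabla^i_\tau\psi$, and the compensation formula for the marked clocks gives \eqref{dynkin}.

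\medskip
\noindent\emph{The trees.} Given its environment, a particle has two possible first plans. Each ring has five possible outcomes: it is idle, or it is active with one of the four values of $(\iota_\tau,\ep'_\tau)$. Running through all outcomes gives a list $Z^i$ of $2\cdot5^{n_i}$ paths, which we call the \emph{tree} of the particle and regard as a counting measure. The trees are independent, they do not depend on the controls, and every plan of particle $i$ belongs to $Z^i$. Put
\[
\pi_i:=\E Z^i,\qquad\pi:=\frac1N\sum_i\pi_i,\qquad M:=|\pi_i|=2e^{8LT}.
\]
Since $\pi_i$ is linear in $\xi_i$, $\pi$ is the mean tree of one particle with initial law $\xi$.

\medskip
\noindent\emph{The process of mean-field type.} Let $\U:=\U_1$ and $\V:=\V_1$. For $(u,v)\in\U\times\V$ and $\mu\in\cP(\Om)$, let $\Phi(\mu)$ be the law of one particle with initial law $\xi$, constructed as above with the measure argument frozen at $\mu$. Using the same random variables for $\mu$ and $\nu$, we get from \eqref{D-TV}
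\[
\|\Phi(\mu)-\Phi(\nu)\|_t\le2L\int_0^t\|\mu-\nu\|_s\,ds.
\]
As in \cite{CDT}, an iterate of $\Phi$ is a contraction, so $\Phi$ has a unique fixed point $P^{u,v}$. By the same estimate, its restriction to $\F_t$ depends only on the controls before $t$. Since the particle stays in its tree, $P^{u,v}\in\cS(\pi)$. With $\nu=P^{u,v}$, the payoff of mean-field type is
\[
J(u,v):=\int_\Om\Big[\int_0^Tf(t,w,\nu,u(t,w),v(t,w))\,dt+h(w,\nu)\Big]\nu(dw).
\]

\subsection{Estimates uniform in the controls}
In this subsection $(\bu,\bv)\in\U_N\times\V_N$ is arbitrary. For a nonempty set $B$ of indices, let $\mu_B$, $Z_B$ and $\pi_B$ be the averages of $\delta_{x^i}$, $Z^i$ and $\pi_i$ over $i\in B$.

\begin{lemma}\label{selection}
For each class $\cG$ on $\Om$ there is a function $e_B(\cG)$ of the trees $(Z^i)_{i\in B}$ such that $\E\,e_B(\cG)\le C\gamma(\cG)/\sqrt{\#B}$ and
\[
\la\mu_B,\psi\ra\le\sup_{\rho\in\cS(\pi_B)}\la\rho,\psi\ra+e_B(\cG),\qquad\psi\in\cG.
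\]
\end{lemma}

\begin{proof}
Let $X_i(\psi)$ be the maximum of $\psi$ on $Z^i$, and put
\[
e_B(\cG):=\sup_{\psi\in\cG}\frac1{\#B}\sum_{i\in B}\big(X_i(\psi)-\E X_i(\psi)\big).
\]
We have $\psi(x^i)\le X_i(\psi)$, and the law of the first maximizer of $\psi$ in $Z^i$ belongs to $\cS(\pi_i)$. This proves the pointwise inequality. Since $(X_i(\psi)-X_i(\psi'))^2\le\la Z^i,(\psi-\psi')^2\ra$, (G4) and (G1) give
\[
\E\,e_B(\cG)\le\frac{3\gamma(\cG)}{\#B}\,\E\Big(\sum_{i\in B}|Z^i|\Big)^{1/2}\le3\gamma(\cG)\sqrt{\frac M{\#B}}.\qedhere
\]
\end{proof}

The empirical measure with its noise removed is the linear functional
\[
\Lambda_t(\psi):=\la P_\xi,\psi\ra+\frac1N\sum_i\int_0^t\!\!\int\nabla_s\psi(x^i,y)\lambda^i(s,y)\,g(s,x^i,dy)\,ds.
\]

\begin{proposition}[Noise estimate]\label{noise}
For every finite class $\cN$ on $\Om$,
\[
\E\max_{\psi\in\cN}\big(\la\mu^N,\psi\ra-\Lambda_T(\psi)\big)\le\frac{C\gamma(\cN)}{\sqrt N}.
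\]
\end{proposition}

\begin{proof}
We use the notation of the construction. For each ring $\tau$ of a particle put $c_\tau(\psi):=\iota_\tau\nabla_\tau\psi(w,y)$. If $\tau$ is an active ring or $0$, let $\tau'$ be the next active ring of that particle, or $T$ if there is none. Let $w_\tau^\pm$ be the two plans that $\zeta_\tau^\pm$ would produce, and put
\[
b_\tau^\pm(\psi):=E_{\tau'}\psi(w_\tau^\pm)-E_\tau\psi(\widetilde w).
\]
For $\tau=0$ the last term is to be read as $\la P_{\xi_i},\psi\ra$. Telescoping along each trajectory and summing over the particles, we get
\begin{equation}\label{telescope}
N\big(\la\mu^N,\psi\ra-\Lambda_T(\psi)\big)=\sum b_\tau^{\ep'_\tau}(\psi)+\Big(\sum_{\text{active}}c_\tau(\psi)-N(\Lambda_T-\Lambda_0)(\psi)\Big).
\end{equation}

The unused variables $\zeta_\tau^{-\ep'_\tau}$ are uniform and independent of all the others. Integrating them out sends $b_\tau^{-\ep'_\tau}(\psi)$ to $0$, because $E_\tau E_{\tau'}=E_\tau$. The idle rings, with their marks, form Poisson processes of rate $L$ independent of everything that determines $\bx$. Integrating them out sends $\sum_{\text{idle}}c_\tau(\psi)$ to $N(\Lambda_T-\Lambda_0)(\psi)$. By Jensen's inequality, the expected maximum of \eqref{telescope} is at most
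\begin{equation}\label{signs}
\E\max_\psi\sum\ep'_\tau\big(b_\tau^+(\psi)-b_\tau^-(\psi)\big)+\E\max_\psi\sum_{\text{all rings}}\ep_\tau c_\tau(\psi).
\end{equation}

In each of the two terms, condition on the environments and on the other family of signs, and order the summands chronologically. The sum takes the form
\[
X_\psi=\sum_ks_k\la\rho_k-\rho'_k,\psi\ra,
\]
where the $s_k$ are independent fair signs, and the probability measures $\rho_k,\rho'_k$ are determined by $s_1,\dots,s_{k-1}$. Particle $i$ contributes at most $n_i+1$ summands. Their measures belong to the list $\mathcal R_i$ of all $P_{\tau,w}$ and $P_{\tau,w\oplus_\tau Y(\tau,w,z_\tau)}$, with $\tau$ a ring of $i$ and $w\in Z^i$, together with the $P_{T,w}$, $w\in Z^i$. This list depends only on the environment and has at most $2(n_i+1)|Z^i|$ entries. Hence, for all values of the signs and all $\psi$,
\[
\sum_k\la\rho_k-\rho'_k,\psi\ra^2\le\la\Pi,\psi^2\ra,\qquad\Pi:=4\sum_i(n_i+1)\sum_{\rho\in\mathcal R_i}\rho.
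\]
The measure $\Pi$ is fixed by the conditioning. The inequality $\cosh a\le e^{a^2/2}$, applied to one sign after another, shows that $X$ satisfies the hypothesis of (G3) with $\rho=\Pi$. Each term of \eqref{signs} is therefore at most $C\gamma(\cN)\E|\Pi|^{1/2}$. Finally $\E|\Pi|\le CN$, since the $n_i$ are Poisson variables.
\end{proof}

The next result bounds the interaction by linear tests that are chosen in advance.

\begin{proposition}[Decoupling]\label{decoupling}
Let $D(w;\mu,\nu)$ be given by \eqref{D} without the time variable, with $z$ ranging over any standard Borel probability space and $\sum r^4a_r\le L$. There is a deterministic class $\cK$, bounded by $L$ and independent of the controls, such that $\gamma(\cK)\le C$ and
\[
\E\la\mu^N,D(\cdot\,;\mu^N,\nu)\ra\le\E\sup_{\kappa\in\cK}\la\mu^N-\nu,\kappa\ra+\frac C{\sqrt N}
\]
whenever $\nu\in\cS(\pi)$ is a Borel function of $\bx$ with finitely many values. If the kernels depend only on the paths stopped at $t$, the members of $\cK$ are $\F_t$-measurable.
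\end{proposition}

\begin{proof}
Consider first a single kernel $K$ of order $r$ with $|K|\le1$. We may assume that it is symmetric in $w_1,\dots,w_r$. For Borel $\chi$ with $|\chi|\le1$ and finite signed measures $\rho_j$, put
\[
\Gamma_\chi(\rho_0,\dots,\rho_r):=\int\chi(z,w_0)K(z,w_0,\dots,w_r)\,dz\,\rho_0(dw_0)\cdots\rho_r(dw_r)
\]
and $\Gamma:=\sup_\chi\Gamma_\chi$. If $\rho_0$ is a probability measure, then
\begin{equation}\label{Gamma}
\Gamma(\rho_0,\dots,\rho_r)=\iint\big|\la\rho_1\otimes\dots\otimes\rho_r,K(z,w,\cdot)\ra\big|\,dz\,\rho_0(dw).
\end{equation}
Let $\cS':=\cS(4r\pi)$, and let $\cK_r$ consist of the functions $w\mapsto\Gamma_\chi(\rho_0,\dots,\rho_{r-1},\delta_w)$ with all $\rho_j\in\cS'$. By Lemma \ref{mixture}, $\gamma(\cK_r)\le Cr$. Define the seminorm $p(\rho):=\sup_{\kappa\in\cK_r}\la\rho,\kappa\ra$. We claim that
\begin{equation}\label{single}
\E\la\mu^N,D(\cdot\,;\mu^N,\nu)\ra\le r\,\E\,p(\mu^N-\nu)+\frac{Cr^4}{\sqrt N}.
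\end{equation}
The proposition follows by applying this to each $K_r/a_r$ with $a_r>0$ and taking $\cK:=\sum_rra_r\cK_r$. The left side of \eqref{single} is at most $2$, so we may assume $N>r$.

\smallskip
\emph{Step 1: random blocks.} Let $B_0,\dots,B_r$ be uniformly chosen disjoint sets of $m:=\lfloor N/(r+1)\rfloor$ indices, independent of everything else. Since $m\ge N/(4r)$, we have $\cS(\pi_{B_j})\subset\cS'$. Write $\mu_j:=\mu_{B_j}$ and let $i$ be uniform in $B_0$.

Given $\bx$ and $i$, the mean of $\mu_1\otimes\dots\otimes\mu_r$ is the average of $\delta_{(x^{i_1},\dots,x^{i_r})}$ over distinct indices different from $i$. It differs from $(\mu^N)^{\otimes r}$ by a measure of total variation at most $r(r+1)/N$. By Jensen's inequality and a telescoping of $\mu_1\otimes\dots\otimes\mu_r-\nu^{\otimes r}$, the left side of \eqref{single} is at most
\begin{equation}\label{blocks}
\frac{r(r+1)}N+\sum_{l=1}^r\E\,\Gamma(\mu_0,\dots,\mu_{l-1},\mu_l-\nu,\nu,\dots,\nu).
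\end{equation}

\smallskip
\emph{Step 2: removing the blocks.} Fix $l$ and put, for $0\le j\le l$,
\[
X_j:=\sup_{\rho_0,\dots,\rho_{j-1}\in\cS'}\Gamma(\rho_0,\dots,\rho_{j-1},\mu_j,\dots,\mu_{l-1},\mu_l-\nu,\nu,\dots,\nu).
\]
Then $X_0$ is the variable in \eqref{blocks}, and $X_l\le p(\mu_l-\nu)$ by the symmetry of $K$. We show that
\begin{equation}\label{one-block}
\E X_j\le\E X_{j+1}+\frac{Cr}{\sqrt m},\qquad0\le j<l.
\end{equation}

Write $X_j=\sup_{\psi\in\Theta}\la\mu_j,\psi\ra$, where $\Theta$ is the following random set. For $j\ge1$ it consists of the functions
\[
w\mapsto\Gamma_\chi(\rho_0,\dots,\rho_{j-1},\delta_w,\mu_{j+1},\dots,\mu_{l-1},\mu_l-\nu,\nu,\dots,\nu),
\]
as $\chi$ and $\rho_0,\dots,\rho_{j-1}$ vary. For $j=0$ it consists of the single function $w\mapsto\Gamma(\delta_w,\mu_1,\dots,\mu_{l-1},\mu_l-\nu,\nu,\dots,\nu)$. In both cases
\[
X_{j+1}=\sup_{\psi\in\Theta}\sup_{\rho\in\cS'}\la\rho,\psi\ra.
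\]
Enlarge $\Theta$ to $\Theta^*$ by letting $\nu$ range over $\cS'$ and each $\mu_q$, $j<q\le l$, range over $\cS(Z_{B_q})$. Given the blocks, $\Theta^*$ depends only on the trees in $B_{j+1},\dots,B_l$, and these are independent of the trees in $B_j$. Lemma \ref{selection}, applied conditionally, gives
\[
\E X_j\le\E X_{j+1}+\frac C{\sqrt m}\,\E\gamma(\Theta^*).
\]
For $j\ge1$, $\Theta^*$ lies in the difference of two sets of the type in Lemma \ref{mixture}, whose dominating measures have mass at most $(4rM)^r\prod_{j<q\le l}|Z_{B_q}|$. For $j=0$ the same is true of the functions of $(z,w)$ inside the absolute value in \eqref{Gamma}, and Lemma \ref{image} applies. Thus
\[
\gamma(\Theta^*)^2\le C\Big(1+r\log(4rM)+\sum_{j<q\le l}\log|Z_{B_q}|\Big).
\]
Since $\E|Z_{B_q}|=M$, Jensen's inequality gives $\E\gamma(\Theta^*)\le Cr$. This proves \eqref{one-block}.

\smallskip
\emph{Step 3: the last block.} Condition on $\bx$. We compare sampling with and without replacement, as in \cite{Hoe}. Draw $m$ independent uniform indices and complete them uniformly to a set $B$ of size $m$. Then $B$ has the law of $B_l$, and $\mu_B$ is the conditional mean, given $B$, of the empirical measure of the drawn paths. Jensen's inequality and (G4) give
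\[
\E\,p(\mu_l-\mu^N)\le\frac{3\gamma(\cK_r)}{\sqrt m}\le\frac{Cr}{\sqrt m}.
\]
Hence each term of the sum in \eqref{blocks} is at most $\E\,p(\mu^N-\nu)+Cr^2/\sqrt m$. As $m\ge N/(4r)$, we obtain \eqref{single}.
\end{proof}

\subsection{Control with a mean-field guide}
Fix $n\ge1$, and put $\delta:=T/n$ and $t_k:=k\delta$. Write $u_k$ and $v_k$ for the restrictions of $u\in\U$ and $v\in\V$ to $[t_k,t_{k+1})$. A \emph{response} is a map $\alpha:\V\to\U$ such that $\alpha[v]_k$ depends only on $v_0,\dots,v_k$. It need not be measurable.

\begin{proposition}\label{guide}
Assume (A1)--(A3). For every response $\alpha$ and every $\bv\in\V_N$ there is $\bu\in\U_N$ such that
\[
J^N(\bu,\bv)\le\sup_{v\in\V}J(\alpha[v],v)+C\big(N^{-1/2}+n^{-1/4}\big).
\]
\end{proposition}

\begin{proof}
Put $\eta:=n^{-1/4}$ and $\beta:=n^{3/4}$. Let $d_k:=\delta$ for $k<n$ and $d_n:=1$.

\smallskip
\emph{Step 1: the test functions.} For $k<n$ define
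\begin{align*}
\overline H_k(w,\nu,\varphi)&:=\frac1\delta\int_{t_k}^{t_{k+1}}H(t,w,\nu,\nabla_t\varphi(w,\cdot))\,dt,\\
\overline D_k(w;\mu,\nu)&:=\frac1\delta\int_{t_k}^{t_{k+1}}D_t(w;\mu,\nu)\,dt.
\end{align*}
Put also $\overline H_n(w,\nu,\varphi):=h(w,\nu)$ and $\overline D_n:=D_T$. Proposition \ref{decoupling} applies to $\overline D_k$, with $(t,z)$ in place of $z$ when $k<n$, and yields a class $\cK^k$.

Starting from $\cC_{n+1}:=\{0\}$, define for $k=n,n-1,\dots,0$
\begin{align*}
b_k&:=1+2\sup\{\|\varphi\|_\infty:\varphi\in\cC_{k+1}\},\\
\cG_k&:=\{\overline H_k(\cdot,\nu,\varphi)+b_k\kappa:\ \nu\in\cS(\pi),\ \varphi\in\cC_{k+1},\ \kappa\in\cK^k\},\\
\cC_k&:=\cC_{k+1}+d_k\operatorname{conv}\cN_k,
\end{align*}
where $\cN_k\subset\cG_k$ is the finite $\eta$-net for $L^2(\pi/M)$ given by (G2). For $k<n$ the members of $\cG_k$ are $\F_{t_{k+1}}$-measurable. We claim that
\begin{equation}\label{bounds}
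b_k+\sup_{\psi\in\cG_k}\|\psi\|_\infty+\gamma(\cG_k)\le C,\qquad\log\#\cN_k\le C\eta^{-2}.
\end{equation}

The class $\cG_k$ is bounded by $2Lb_k$. Hence $b_{k-1}\le(1+4Ld_k)b_k$, and $b_k\le C$. Next, for $k<n$ and $\varphi,\varphi'\in\cC_{k+1}$,
\[
|\overline H_k(w,\nu,\varphi)-\overline H_k(w,\nu',\varphi')|\le2L\la q(w,\cdot),|\varphi-\varphi'|\ra+b_k\overline D_k(w;\nu,\nu'),
\]
where $q(w,\cdot)$ is the average over $t\in[t_k,t_{k+1}]$ of the probability measures
\[
\tfrac12P_{t,w}+\tfrac12\int P_{t,w\oplus_ty}\,g(t,w,dy).
\]
For $k=n$ the inequality holds without its first term. By Lemma \ref{mixture}, the functions $(t,z,w)\mapsto\la\nu^{\otimes r},K_r(t,z,w,\cdot)\ra$, $\nu\in\cS(\pi)$, have width at most $Ca_r\sqrt r$. Apply Lemma \ref{image}, with $j=1$ for $\varphi$ and $j=r+1$ for $K_r$. It gives $\gamma(\cG_k)\le C(1+\gamma(\cC_{k+1}))$, so that
\[
1+\gamma(\cC_k)\le(1+Cd_k)\big(1+\gamma(\cC_{k+1})\big).
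\]
The recursion is thus well defined, and \eqref{bounds} follows because $\sum_kd_k=T+1$.

\smallskip
\emph{Step 2: the potential.} For a linear functional $\Delta$ on bounded Borel functions, put
\[
S_k(\Delta):=\frac1\beta\log\sum_{\psi\in\cN_k}e^{\beta\Delta(\psi)},\qquad\Psi_k:=\sum_{l=k}^nd_lS_l.
\]
Then $S_k(\Delta)\ge\max_{\psi\in\cN_k}\Delta(\psi)$ and $\Psi_0(0)\le C/(\beta\eta^2)$. For $k<n$, the gradient of $\Psi_{k+1}$ at $\Delta$ is the function
\[
\sum_{l>k}d_l\sum_{\psi\in\cN_l}e^{\beta(\Delta(\psi)-S_l(\Delta))}\psi\in\cC_{k+1}.
\]
The set $\cC_{k+1}$ is compact for the uniform norm. Fix a finite $\delta$-net of it, and let $\varphi_k(\Delta)$ be the first point of this net within distance $\delta$ of the gradient. Suppose that
\begin{equation}\label{increment}
|(\Delta'-\Delta)(\psi)|\le4L\delta\|\psi\|_\infty\quad\text{for all }\psi.
\end{equation}
The second derivative of $S_l$ in the direction $\Delta'-\Delta$ is $\beta$ times a variance of the numbers $(\Delta'-\Delta)(\psi)$, $\psi\in\cN_l$. Taylor's formula and \eqref{bounds} then give
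\begin{equation}\label{taylor}
\Psi_{k+1}(\Delta')\le\Psi_{k+1}(\Delta)+(\Delta'-\Delta)(\varphi_k(\Delta))+C\beta\delta^2.
\end{equation}

\smallskip
\emph{Step 3: the controls.} For $(u,v)\in\U\times\V$ and $\nu:=P^{u,v}$, let $\nu^k$ be the law of the mean-field particle when its additional jumps are suppressed from time $t_k$ on. Then $\nu^k\in\cS(\pi)$, and $\nu^k$ depends only on the controls before $t_k$. It agrees with $\nu$ on $\F_{t_k}$, and
\begin{equation}\label{frozen}
\nu^0=P_\xi,\qquad\nu^n=\nu,\qquad\|\nu-\nu^k\|_{t_{k+1}}\le2L\delta\quad(k<n).
\end{equation}
Formula \eqref{dynkin} for one particle gives
\begin{equation}\label{guide-step}
\la\nu^{k+1}-\nu^k,\psi\ra=\int_{t_k}^{t_{k+1}}\!\!\iint\nabla_t\psi(w,y)\lambda(t,w,y,\nu,u,v)\,g(t,w,dy)\,\nu(dw)\,dt,
\end{equation}
where $u$ and $v$ are evaluated at $(t,w)$.

We build, interval by interval, the control $\bu$ and a \emph{guide} $(u,v)\in\U\times\V$ that is a function of $\bx$ with finitely many values. Suppose that they are defined before $t_k$, as Borel functions of the paths stopped at $t_k$. Put
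\[
\Delta_k:=\Lambda_{t_k}-\la\nu^k,\cdot\ra,\qquad\varphi_k:=\varphi_k(\Delta_k).
\]
The pair $(\nu^k,\varphi_k)$ is a Borel function of the stopped paths and takes finitely many values. For each value, (A3) and the measurable maximum theorem give nonanticipative maps $\widehat u(t,w)$ and $\widehat v(t,w)$ that form a saddle-point of $F(t,w,\nu^k,\nabla_t\varphi_k(w,\cdot),\cdot,\cdot)$. On $[t_k,t_{k+1})$ set
\[
u^i(t,\bx):=\widehat u(t,x^i),\qquad v_k:=\widehat v,\qquad u_k:=\alpha[v]_k.
\]
This defines $\bu\in\U_N$, and each realization of the guide satisfies $u=\alpha[v]$. We have $\Delta_0=0$, and $(\Delta_k,\Delta_{k+1})$ satisfies \eqref{increment}.

\smallskip
\emph{Step 4: one time step.} For $k<n$, let $c_k$ be the average running cost of the particles on $[t_k,t_{k+1})$, minus the contribution of this interval to $J(u,v)$. Let $c_n$ be the corresponding difference of terminal costs. Then
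\[
J^N(\bu,\bv)-\E J(u,v)=\E\sum_{k=0}^nc_k.
\]
With $\varphi_n:=0$, put for $0\le k\le n$
\[
Y_k:=\la\mu^N-\nu^k,\overline H_k(\cdot,\nu^k,\varphi_k)\ra+b_k\la\mu^N,\overline D_k(\cdot\,;\mu^N,\nu^k)\ra.
\]
By (A2), $c_n\le Y_n$. For $k<n$, the definition of $\Lambda$ and \eqref{guide-step} show that $(\Delta_{k+1}-\Delta_k)(\varphi_k)+c_k$ equals
\[
\int_{t_k}^{t_{k+1}}\Big[\frac1N\sum_iF(t,x^i,\mu^N,\nabla_t\varphi_k,\widehat u,v^i)-\int F(t,w,\nu,\nabla_t\varphi_k,u_k,\widehat v)\,\nu(dw)\Big]dt.
\]
Replace the measure argument of $F$ by $\nu^k$ in both terms. In the first term this costs at most $b_k\la\mu^N,D_t(\cdot\,;\mu^N,\nu^k)\ra$. In the second it costs at most $C\delta$, by \eqref{D-TV} and \eqref{frozen}. By the saddle-point property, the first $F$ is then at most $H$ and the second is at least $H$. Using \eqref{frozen} once more to integrate $H$ against $\nu^k$ instead of $\nu$, we obtain
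\begin{equation}\label{one-step}
(\Delta_{k+1}-\Delta_k)(\varphi_k)+c_k\le\delta Y_k+C\delta^2.
\end{equation}

\smallskip
\emph{Step 5: the potential pays for $Y_k$.} By Proposition \ref{decoupling} and the definition of $\cG_k$,
\[
\E Y_k\le\E\sup_{\psi\in\cG_k}\la\mu^N-\nu^k,\psi\ra+CN^{-1/2}.
\]
Let $\psi\in\cG_k$, and let $\psi'\in\cN_k$ be within $\eta$ of it in $L^2(\pi/M)$. Then $|\la\rho,\psi-\psi'\ra|\le M\eta$ for every $\rho\in\cS(\pi)$. Lemma \ref{selection}, with $B=\{1,\dots,N\}$, gives
\[
\la\mu^N-\nu^k,\psi-\psi'\ra\le2M\eta+e_B(\cG_k-\cG_k).
\]
So we may replace $\cG_k$ by $\cN_k$ at an expected cost $C(\eta+N^{-1/2})$. For $\psi\in\cN_k$,
\[
\la\mu^N-\nu^k,\psi\ra=\Delta_k(\psi)+(\Lambda_T-\Lambda_{t_k})(\psi)+\big(\la\mu^N,\psi\ra-\Lambda_T(\psi)\big).
\]
The middle term vanishes if $k=n$. If $k<n$ it is at most $C\delta$, because $\nabla_t\psi=0$ for $t>t_{k+1}$. Proposition \ref{noise} bounds the last term. Therefore
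\begin{equation}\label{pay}
\E Y_k\le\E S_k(\Delta_k)+C\big(\eta+\delta+N^{-1/2}\big),\qquad0\le k\le n.
\end{equation}

Since $\Psi_k=\Psi_{k+1}+\delta S_k$ for $k<n$, inequalities \eqref{taylor}, \eqref{one-step} and \eqref{pay} yield
\[
\E\big[\Psi_{k+1}(\Delta_{k+1})+c_k\big]\le\E\Psi_k(\Delta_k)+C\delta\big(\eta+\beta\delta+N^{-1/2}\big).
\]
We sum over $k<n$ and use $c_n\le Y_n$, \eqref{pay} and $\Psi_n=S_n$. This gives
\[
J^N(\bu,\bv)-\E J(\alpha[v],v)\le C\Big(\frac1{\beta\eta^2}+\eta+\beta\delta+N^{-1/2}\Big).
\]
The right side is at most $C(n^{-1/4}+N^{-1/2})$.
\end{proof}

\section{Optimal control of large particle systems}

In this section $V$ is a single point, so (A3) holds and we drop $v$ from the notation. The problem $\inf_{u\in\U}J(u)$ is the control problem of mean-field type considered in \cite{CDT}. Each $u\in\U$ defines a decentralized control $u^{[N]}\in\U_N$ by $u^i(t,\bw):=u(t,w^i)$.

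\begin{theorem}[Mean-field limit of the control problem]\label{th-control}
Assume (A1) and (A2). There is a constant $C$, depending only on $T$ and $L$, with the following property. For every $N$ and all initial laws $\xi_1,\dots,\xi_N$, with $J$ computed from their average,
\[
\Big|\inf_{\bu\in\U_N}J^N(\bu)-\inf_{u\in\U}J(u)\Big|\le\frac C{\sqrt N},\qquad\sup_{u\in\U}\big|J^N(u^{[N]})-J(u)\big|\le\frac C{\sqrt N}.
\]
In particular, if $u$ is $\ep$-optimal for $J$, then $u^{[N]}$ is $(\ep+2C/\sqrt N)$-optimal in $\U_N$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{guide} to a constant response and let $n\to\infty$. This gives $\inf J^N\le\inf J+C/\sqrt N$. Next, replace $(f,h)$ by $(-f,-h)$ and let the controller be the maximizing player, facing a minimizer with a single action. The proposition gives $-J^N(\bu)\le\sup_u(-J(u))+C/\sqrt N$ for every $\bu\in\U_N$. This proves the first estimate.

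For the second, substitute $u(t,w)$ for the action in $\lambda$ and $f$. The new data satisfy (A1) and (A2) with the same $L$, because these conditions require no regularity in $(t,w)$. Apply the first estimate to them, with a single action.
\end{proof}

We end this section with three examples. In each of them the free motion keeps the state constant, $f=0$ and $\xi_i=\xi$ for all $i$.

\begin{example}[The exponent is optimal]
Let $I=\{-1,1\}$, $\xi$ uniform, $U=[0,1]$, and let a particle change sign at rate $u$. Take $h(w,\mu)=-m_T(\mu)^2$, where $m_t(\mu):=\int w(t)\,\mu(dw)$. Conditions (A1) and (A2) hold. In the mean-field problem $-1-m\le\dot m\le1-m$ and $m_0=0$, so that $\inf J=-(1-e^{-T})^2$.

In the particle system, apply $u=1$ to the particles whose sign differs from the initial majority, and $u=0$ to the others. Ties are broken arbitrarily. Jensen's inequality, given the initial states, shows that the cost is at most
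\[
-\E\big(1-e^{-T}+e^{-T}|m_0(\mu^N)|\big)^2.
\]
By Khintchine's inequality, $\E|m_0(\mu^N)|\ge(2N)^{-1/2}$. Hence
\[
\inf J-\inf J^N\ge\sqrt2\,e^{-T}(1-e^{-T})\,N^{-1/2}.
\]
\end{example}

\begin{example}[Lipschitz continuity in total variation is not enough]\label{ex-TV}
Let $\xi$ be uniform on $I=\{1,\dots,d\}$, let $\lambda=0$, and take
\[
h(w,\mu):=\sum_{a\in I}\big|\mu\{w':w'(T)=a\}-1/d\big|.
\]
This function is bounded by $2$ and is $1$-Lipschitz in total variation. We have $J=0$, whereas $J^N\ge1-N/d$. So no rate is uniform in $d$.
\end{example}

\begin{example}[A bound on the total intensity is not enough]
Let $U$ be the set of subsets of $\{1,\dots,d\}$ with at most $N$ elements, and let $I$ be the disjoint union of $\{1,\dots,d\}$ and $U$. Let $\xi$ be uniform on $\{1,\dots,d\}$. A particle in $\{1,\dots,d\}$ jumps at rate one to the state $u$ chosen by the controller, and stays there. Take
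\[
h(w,\mu):=-\int\one\{w(T)\in U,\ w'(0)\in w(T)\}\,\mu(dw').
\]
The total intensity is at most one, and (A2) holds with $L=1$. Clearly $\inf J\ge-N/d$. In the particle system the controller can choose for $u$ the set of all initial states, so $\inf J^N\le-(1-e^{-T})$. Again no rate is uniform in $d$. What fails is the bound in (A1), uniformly in $d$, for a kernel $g$ that does not depend on the action.
\end{example}

\section{The two-player zero-sum game}

The first player minimizes the payoff and the second maximizes it. We begin with the particle game, for which the argument is the usual verification by dynamic programming.

\begin{proposition}\label{N-value}
Assume (A1) and (A3). Then $J^N$ has a saddle-point in $\U_N\times\V_N$.
\end{proposition}

\begin{proof}
Let $\mu_\bw$ be the empirical measure of $\bw\in\Om^N$. For a bounded nonanticipative function $c(t,\bw)$, put
\begin{align*}
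\psi_c(\bw)&:=\frac1N\sum_ih(w^i,\mu_\bw)+\int_0^Tc(t,\bw)\,dt,\\
(\mathcal Tc)(t,\bw)&:=\frac1N\sum_iH\big(t,w^i,\mu_\bw,N\nabla^i_t\psi_c(\bw,\cdot)\big).
\end{align*}
The operator $\nabla_t^i$ annihilates $\int_0^tc(s,\cdot)\,ds$, and $H$ is $L$-Lipschitz in $p$ for the uniform norm. Hence $\mathcal T$ is a contraction for the norm $\sup_{t,\bw}e^{4NLt}|c(t,\bw)|$. Let $c$ be its fixed point and put $p^i_t:=N\nabla_t^i\psi_c(\bx,\cdot)$. By \eqref{dynkin},
\begin{multline*}
J^N(\bu,\bv)=\la\otimes_iP_{\xi_i},\psi_c\ra\\
+\frac1N\sum_i\E\int_0^T\big[F(t,x^i,\mu^N,p^i_t,u^i,v^i)-H(t,x^i,\mu^N,p^i_t)\big]dt.
\end{multline*}
Nonanticipative selections of saddle-points of these $N$ functions $F$ form a saddle-point of $J^N$.
\end{proof}

We denote the value of the particle game by $W^N(\xi_1,\dots,\xi_N)$.

In the game of mean-field type with initial law $\xi$, we let the players revise their controls at the times $t_k=kT/n$. They know the earlier choices, and hence the current law. The lower and upper values are
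\begin{align*}
W_n^-(\xi)&:=\sup_{v_0}\inf_{u_0}\cdots\sup_{v_{n-1}}\inf_{u_{n-1}}J(u,v),\\
W_n^+(\xi)&:=\inf_{u_0}\sup_{v_0}\cdots\inf_{u_{n-1}}\sup_{v_{n-1}}J(u,v).
\end{align*}
Exchanging suprema and infima shows that $W_1^-\le W_n^-\le W_n^+\le W_1^+$. The case $n=1$ is the game of control against control considered in \cite{CDT}. We say that the \emph{closed-loop game has a value} if $W_n^-$ and $W_n^+$ have a common limit.

\begin{theorem}[Value and mean-field limit of the game]\label{th-game}
Assume (A1)--(A3). There is a constant $C$, depending only on $T$ and $L$, such that the following holds.
\begin{itemize}
\item[$(i)$] For every $\xi\in\cP(I)$, the closed-loop game has a value $W(\xi)$, and $|W_n^\pm(\xi)-W(\xi)|\le Cn^{-1/4}$.
\item[$(ii)$] For every $N\ge1$ and all $\xi_1,\dots,\xi_N\in\cP(I)$,
\[
\Big|W^N(\xi_1,\dots,\xi_N)-W\Big(\frac1N\sum_{i=1}^N\xi_i\Big)\Big|\le\frac C{\sqrt N}.
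\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\xi$ be the average of the $\xi_i$ and let $\ep>0$. Choosing an $(\ep/n)$-minimizer at each infimum in $W_n^-$, we get a response $\alpha$ with $\sup_vJ(\alpha[v],v)\le W_n^-(\xi)+\ep$. Apply Proposition \ref{guide} to $\alpha$ and to the optimal $\bv$ of Proposition \ref{N-value}, and let $\ep\to0$. We obtain
\[
W^N\le W_n^-(\xi)+C\big(N^{-1/2}+n^{-1/4}\big).
\]
Exchanging the players and changing the signs of $f$ and $h$ preserves (A1)--(A3). It gives
\[
W^N\ge W_n^+(\xi)-C\big(N^{-1/2}+n^{-1/4}\big).
\]
Since $W_n^-\le W_n^+$, it follows that
\begin{equation}\label{final}
|W^N-W_n^\pm(\xi)|\le C\big(N^{-1/2}+n^{-1/4}\big).
\end{equation}

Take all $\xi_i$ equal to a given $\xi$, write \eqref{final} for $n$ and $n'$, and let $N\to\infty$. For any choice of signs we get
\[
|W_n^\pm(\xi)-W_{n'}^\pm(\xi)|\le C\big(n^{-1/4}+n'^{-1/4}\big).
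\]
This proves $(i)$. Letting $n\to\infty$ in \eqref{final} proves $(ii)$.
\end{proof}

Finally, we return to the game of control against control. A pair $(\widehat u,\widehat v)$ is an \emph{$\ep$-saddle-point} of a payoff if neither player can gain more than $\ep$ by deviating.

\begin{corollary}
Assume (A1)--(A3), let $\xi$ be the average of $\xi_1,\dots,\xi_N$, and let $\ep\ge0$. Suppose that $(\widehat u,\widehat v)\in\U\times\V$ is an $\ep$-saddle-point of $J$. Then $|J(\widehat u,\widehat v)-W(\xi)|\le\ep$, and $(\widehat u^{[N]},\widehat v^{[N]})$ is an $(\ep+C/\sqrt N)$-saddle-point of $J^N$ on $\U_N\times\V_N$.
\end{corollary}

\begin{proof}
The first assertion follows from
\[
J(\widehat u,\widehat v)-\ep\le W_1^-\le W\le W_1^+\le J(\widehat u,\widehat v)+\ep.
\]
For the second, substitute $\widehat v(t,w)$ for $v$ in the coefficients. We obtain a control problem that satisfies (A1) and (A2) with the same $L$, and $\widehat u$ is $\ep$-optimal for it. By Theorem \ref{th-control},
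\[
J^N(\widehat u^{[N]},\widehat v^{[N]})\le\inf_{\bu\in\U_N}J^N(\bu,\widehat v^{[N]})+\ep+\frac C{\sqrt N}.
\]
The argument for the second player is symmetric.
\end{proof}

\section{Appendix}

\subsection*{Proof of Proposition \ref{smooth}}
We iterate Bernstein operators, as is done for bias reduction in statistics \cite{JH}. Related expansions for functionals of empirical measures appear in \cite{CST}.

Fix $o\in\Om$. In each path variable of $m^{(k)}$ in turn, subtract the value at $o$. This preserves \eqref{linear} and multiplies the bounds by at most $2^{10}$. We may thus assume that $m^{(k)}$ vanishes when one of its path variables equals $o$. Let $\|m\|_k$ be the largest uniform norm of $m^{(0)},\dots,m^{(k)}$.

For $r\ge10$ define
\[
B_rm(\mu):=\E\,m\Big(\frac1r\sum_{i=1}^r\delta_{Y_i}\Big),
\]
where the $Y_i$ are independent with law $\mu$. This function has the form $\la\mu^{\otimes r},K\ra$ with $|K|\le\|m\|_0$. Its normalized $k$th derivative at $\bw=(w_1,\dots,w_k)$ is obtained by replacing the first $k$ factors $\mu$ by $\delta_{w_i}-\delta_o$ and multiplying by $r!/(r-k)!$. Using \eqref{linear} $k$ times, we get
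\[
(B_rm)^{(k)}(\mu,\bw)=\frac{r!}{(r-k)!\,r^k}\int_{[0,1]^k}\E\,m^{(k)}(\mu_s,\bw)\,ds,
\]
where
\[
\mu_s:=\frac1r\sum_{i\le k}\big((1-s_i)\delta_o+s_i\delta_{w_i}\big)+\frac1r\sum_{i>k}\delta_{Y_i}.
\]
In particular $\|B_rm\|_{10}\le\|m\|_{10}$.

Let $k\le8$. The prefactor differs from $1$ by at most $C/r$. Replace the $r$ summands of $\mu_s$ by $\mu/r$, one at a time. Each of the first $k$ replacements changes the expectation by at most $C\|m\|_{k+1}/r$. Each of the others changes it by at most $C\|m\|_{k+2}/r^2$, because the first-order term is linear in $\delta_{Y_i}-\mu$ and has mean zero. Hence
\begin{equation}\label{bernstein}
\|m-B_rm\|_k\le\frac Cr\,\|m\|_{k+2},\qquad k\le8.
\end{equation}

Put $r_j:=10^{j+1}$, $m_0:=m$ and $m_{j+1}:=m_j-B_{r_j}m_j$. Then $\|m_j\|_{10}\le2^j\|m\|_{10}$. For $j\ge5$, five applications of \eqref{bernstein} give
\[
\|m_j\|_0\le\frac{C\|m_{j-5}\|_{10}}{r_{j-1}\cdots r_{j-5}}\le Ca\,2^j10^{-5j}.
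\]
The resulting bound also holds for $j<5$. Therefore $m=\sum_jB_{r_j}m_j$, and $\sum_jr_j^4\|m_j\|_0\le Ca$. The kernel of the $j$th term is $m_j$ evaluated at the empirical measure of its $r_j$ arguments. It inherits Borel measurability and nonanticipativity from $m$. \qed

\end{document}
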